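\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Sharp restricted isometry conditions for recovering each individual signal by $\ell_q$ minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditions on the restricted isometry constant (RIC) for $\ell_q$ minimization, $0<q<1$, are usually designed for the worst $k$-sparse signal. We determine the sharp condition for every individual signal. For each $x$ and $0<\delta<1$ we give a formula for a critical order $R_q(x,\delta)$. The condition $\delta_r\le\delta$ guarantees exact recovery of $x$ if $r>R_q(x,\delta)+1$, and in high dimension it does not if $r\le R_q(x,\delta)-1$. Signals with equal magnitudes have the largest critical order, and other signals can require much less. For $k$-sparse signals with widely spread magnitudes, the asymptotically sharp condition is $\delta_{tk}<t/(2-t)$ for $0<t<1$. This is needed even when the support is known, whereas the sharp uniform condition is $\delta_{tk}<t/(4-t)$. We also prove stable recovery from noisy measurements, with bounds free of the spectral norm of the matrix.
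\end{abstract}

\section{Introduction}\label{sec:intro}
Compressed sensing \cite{Don,CT} seeks to recover a signal $x\in\RR^p$ from $y=Ax$, where $A\in\RR^{n\times p}$ and $n<p$. The signal is assumed to be $k$-sparse, that is, to have at most $k$ nonzero entries. Searching for the sparsest solution, or \emph{$\ell_0$ minimization}, is intractable in general. Its standard convex substitute is \emph{$\ell_1$ minimization}, whose success is commonly described by the \emph{restricted isometry property} of Cand\`es and Tao \cite{CT}.

\begin{definition}
For a positive integer $r$, the \emph{restricted isometry constant (RIC)} $\delta_r$ of $A$ is the least number such that
\[
(1-\delta_r)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta_r)\|u\|_2^2
\]
for all $r$-sparse $u$. An order that is not an integer is rounded up.
\end{definition}

For $\ell_1$ minimization the sharp conditions are known. They are $\delta_{tk}<\sqrt{(t-1)/t}$ for $t\ge4/3$, by Cai and Zhang \cite{CZ}, and $\delta_{tk}<t/(4-t)$ for $t<4/3$, by Zhang and Li \cite{ZL1}.

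A closer substitute for $\ell_0$ minimization is \emph{$\ell_q$ minimization} with $0<q<1$:
\begin{equation}\label{eq:lq}
\min_u\|u\|_q^q\qquad\text{s.t.}\qquad Au=y.
\end{equation}
When the measurements are noisy, one fixes a set $\cB$ of allowed residuals and solves
\begin{equation}\label{eq:lqn}
\min_u\|u\|_q^q\qquad\text{s.t.}\qquad y-Au\in\cB.
\end{equation}

Early RIC conditions for these problems include $\delta_{2k}<0.4531$ in Foucart and Lai \cite{FL}. Song and Xia \cite{SX} extended the method of \cite{CZ} and showed that, for $t>1$, all $k$-sparse signals are recovered if
\begin{equation}\label{eq:SX}
\delta_{tk}<\bigl(1+(t-1)^{1-2/q}\bigr)^{-1/2}.
\end{equation}
Zhang and Li \cite{ZL2} found the optimal bound on $\delta_{2k}$, which matches the counterexamples of Davies and Gribonval \cite{DG}. It was extended to $1<t\le2$ in \cite{CW,GCN1}, and orders above $2k$ are treated in \cite{Wan,GCN2}. Uniform RIC conditions for general convex penalties are studied through descent cones in \cite{TGV}.

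The above $\ell_q$ conditions see the signal only through $k$. However, the success of $\ell_q$ minimization, unlike that of $\ell_1$ minimization, depends on the magnitudes of the entries; see Wang, Xu and Tang \cite{WXT}. For orthogonal matching pursuit, Davenport and Wakin \cite{DW} showed that decaying magnitudes allow a weaker RIC condition.

In this paper we fix $x$, $q$ and $\delta$, and ask for which orders $r$ the condition $\delta_r\le\delta$ guarantees recovery of $x$ in every dimension. We answer this for all but at most two values of $r$. The worst case of the answer is the uniform threshold. For signals with spread magnitudes, the order needed is asymptotically at most half of that required by any uniform condition, and is smaller than the sparsity itself. The main step is to determine, up to one unit of the order, which RICs are possible for a matrix with a prescribed null vector.

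Section \ref{sec:prelim} introduces notation and two lemmas. Section \ref{sec:main} states the noiseless and noisy results and compares them with earlier bounds. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
Throughout, $0<q<1$, $0<\delta<1$, $r$ is a positive integer, and
\[
\theta=\frac{2\delta}{1+\delta},\qquad \rho=\frac q{2-q},\qquad \mu=\theta\Bigl(1-\frac q2\Bigr).
\]
These three numbers lie in $(0,1)$. The vector $x_T$ agrees with $x$ on $T$ and vanishes on the complement $\overline T$. The vector $x_{\max(k)}$ keeps $k$ entries of largest magnitude, and $x_{-\max(k)}=x-x_{\max(k)}$. For real $u,f$ and $v\ge0$ put
\[
N(f,v)=\frac{f^2}{f^2+v}\quad(\text{with }0/0=0),\qquad j(u,f,v)=(f-u)^2+v-(1-\theta)u^2 .
\]

Let $f\in\RR^p$ and let $V$ be positive semidefinite. We call $(f,V)$ \emph{$r$-admissible} if
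\[
f^\top Qf+\tr(QV)\ge0
\]
for every symmetric $Q$ whose quadratic form is nonnegative on $r$-sparse vectors. For example, the mean and covariance of a random $r$-sparse vector form such a pair. In the language of \cite{BCPT}, admissibility says that $ff^\top+V$ has factor width at most $r$. The next lemma takes the place of the sparse representation of a polytope in \cite{CZ,SX}.

\begin{lemma}\label{lem:sample}
If $f\in\RR^p$, $v\in[0,\infty)^p$ and $\sum_iN(f_i,v_i)\le r-1$, then $(f,\diag v)$ is $r$-admissible.
\end{lemma}

For $0\le\omega\le1$ define
\begin{equation}\label{eq:Phi}
\Phi_\omega(u)=\inf_{f\in\RR,\ v\ge0}\bigl\{j(u,f,v)+(1-\omega)N(f,v)+\omega N(f-\theta u,v)\bigr\}.
\end{equation}
This function is even and vanishes at $0$.

\begin{lemma}\label{lem:Phi}
Let $\beta=1-\omega+\omega\rho$ and $\varphi(u)=\min\{\theta u^2,\,1-(1-\theta)u^2\}$. Then
\begin{enumerate}
\item[(a)] $\Phi_\omega(u)\le\min\{\theta,\,1-(1-\theta)u^2\}$;
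\item[(b)] $\Phi_\omega(u)\le\theta\beta^{1-q/2}|u|^q$;
\item[(c)] $\Phi_\omega(u)\le\omega+\beta\varphi(u/\sqrt\beta)$, and $\Phi_0=\varphi$.
\end{enumerate}
\end{lemma}

Let $C_\omega$ be the least $C\ge0$ such that $\Phi_\omega(u)\le C|u|^q$ for all $u$. By Lemma \ref{lem:Phi}, $C_\omega\le\theta\beta^{1-q/2}\le\theta$ and $C_0=\theta$. Put
\[
\Psi_\omega(a)=\sup_{u\in\RR}\bigl\{\Phi_\omega(u)+C_\omega(|a|^q-|a+u|^q)\bigr\}.
\]

\begin{definition}
The \emph{critical order} of $x$ at level $\delta$ is
\begin{equation}\label{eq:R}
R_q(x,\delta)=\sup_{\tau>0,\ 0\le\omega\le1}\ \sum_i\Psi_\omega(\tau x_i).
\end{equation}
\end{definition}
Since $\Psi_\omega$ is even and $\Psi_\omega(0)=0$, the critical order depends only on the nonzero magnitudes of $x$, up to a common factor.

\section{Main Results}\label{sec:main}
We begin with the noiseless case.

\begin{theorem}\label{thm:main}
Let $x\ne0$ and $y=Ax$.
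\begin{enumerate}
\item[(i)] If $r>R_q(x,\delta)+1$, then $x$ is the unique minimizer of \eqref{eq:lq} for every $A$ with $\delta_r\le\delta$.
\item[(ii)] If $r\le R_q(x,\delta)-1$, and $x$ is padded with zeros to any sufficiently large length $p$, then there is $A\in\RR^{(p-1)\times p}$ with $\delta_r\le\delta$ for which $x$ is not a minimizer of \eqref{eq:lq}.
\end{enumerate}
\end{theorem}

To evaluate the critical order, put
\[
c_q(\delta)=\frac{(2-q)\delta}{1+\delta}\Bigl(\frac{q\delta}{1-\delta}\Bigr)^{\frac q{2-q}},\qquad
t_q(\delta)=\begin{cases}4\delta/(1+\delta),&\delta\le1/(1+q),\\ 1+c_q(\delta),&\delta\ge1/(1+q).\end{cases}
\]
Also let $m(x)=\max_{a>0}|\{i:a<|x_i|\le2a\}|$ be the largest number of entries of comparable size.

\begin{theorem}\label{thm:eval}
Let $x$ have exactly $k\ge1$ nonzero entries.
\begin{enumerate}
\item[(a)] $R_q(x,\delta)\le t_q(\delta)k$, with equality if the nonzero entries have equal magnitudes.
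\item[(b)] We have
\[
0\le R_q(x,\delta)-\frac{2\delta}{1+\delta}\,k\le\frac{2\delta}{1-\delta}\Bigl(\frac1{1-2^{-q}}+\frac1{1-2^{q-1}}\Bigr)m(x).
\]
\item[(c)] Let $R^0=\sup_{\tau>0}\sum_i\sup_u\{\varphi(u)+\theta(|\tau x_i|^q-|\tau x_i+u|^q)\}$. Then
\[
R^0\le R_q(x,\delta)\le\max\Bigl\{R^0,\ \frac{2-q}{2-2q}\,k\Bigr\}.
\]
\end{enumerate}
\end{theorem}

There is also a sufficient condition in closed form that avoids the extra unit in Theorem \ref{thm:main}(i). Define the effective sparsity $\kappa(x)$ by
\[
\kappa(x)^{1-q/2}=\sup\Bigl\{\frac{\|x\|_q^q-\|x+u\|_q^q}{\|u\|_2^q}:\ u\ne0,\ \supp u\subseteq\supp x\Bigr\}.
\]
For nonzero $k$-sparse $x$, subadditivity of $|\cdot|^q$ and H\"older's inequality give $0<\kappa(x)\le k$.

\begin{theorem}\label{thm:closed}
Let $x$ have exactly $k\ge1$ nonzero entries and let $y=Ax$. If $r>k+c_q(\delta)\kappa(x)$ and $\delta_r\le\delta$, then $x$ is the unique minimizer of \eqref{eq:lq}.
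\end{theorem}

In the noisy case we consider the same two residual sets as \cite{SX}.

\begin{theorem}\label{thm:noise}
Let $x\ne0$ be arbitrary, $k\ge1$, $y=Ax+z$ and $\eta\ge\epsilon$. Assume that $\delta_r<\delta$ and $\gamma:=r-1-R_q(x_{\max(k)},\delta)>0$. Let $\hat x$ be a minimizer of \eqref{eq:lqn}, and put
\[
C_*=\max\Bigl\{1,\ \Bigl(\frac4{1-\theta}\Bigr)^{\frac1{2-q}}\Bigl(\frac{2k}\gamma\Bigr)^{\frac1q}\Bigr\}.
\]
\begin{enumerate}
\item[(a)] If $\|z\|_2\le\epsilon$ and $\cB=\{e:\|e\|_2\le\eta\}$, then
\[
\|\hat x-x\|_2\le\max\Bigl\{\frac{2(\epsilon+\eta)}{\delta-\delta_r},\ C_*\frac{\|x_{-\max(k)}\|_q}{k^{1/q-1/2}}\Bigr\}.
\]
\item[(b)] If $\|A^\top z\|_\infty\le\epsilon$ and $\cB=\{e:\|A^\top e\|_\infty\le\eta\}$, then the same bound holds with its first term multiplied by $\sqrt r$.
\end{enumerate}
\end{theorem}

We now compare these results with earlier ones. A level $\delta$ is below the right side of \eqref{eq:SX} exactly when $(t-1)^{(2-q)/q}>\delta^2/(1-\delta^2)$. Since
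\[
c_q(\delta)^{(2-q)/q}=q(2-q)\,\mu^{2/q-2}\,\frac{\delta^2}{1-\delta^2}<\frac{\delta^2}{1-\delta^2},
\]
Theorem \ref{thm:closed} strictly improves \eqref{eq:SX} for all $t>1$, $q$ and $k$, even with $\kappa(x)$ replaced by $k$. For $1<t\le2$, this uniform special case, $t-1>c_q(\delta)$, is the known condition of \cite{ZL2,CW} written in another form.

The main gain lies beyond uniform conditions. By Theorems \ref{thm:main}(ii) and \ref{thm:eval}(a), every dimension-free guarantee for all $k$-sparse signals under $\delta_r\le\delta$ must have $r>t_q(\delta)k-1$, and $t_q(\delta)\ge2\theta$ by \eqref{eq:max} below. By Theorem \ref{thm:eval}(b), the order $\theta k+O_{q,\delta}(m(x))$ is enough for $x$. Thus, for signals with $m(x)=o(k)$ and any fixed $q<1$, the asymptotically sharp condition is
\[
\delta_{tk}<\frac t{2-t}\qquad(0<t<1).
\]
Magnitudes that decay geometrically at a fixed rate even have $m(x)=O(1)$. Knowing the support would not improve this threshold. Indeed, let $\sigma=\sign(x)$ and $r\le\theta k$. Then $A=\sqrt{1+\delta}\,(I-\sigma\sigma^\top/k)$ has $\delta_r\le\delta$ and annihilates $\sigma$.

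For example, take $q=1/2$ and $\delta=0.9$. Condition \eqref{eq:SX} needs an order of about $2.62k$, and the best possible uniform order is about $2.17k$. Geometrically decaying signals need only about $0.95k+O(1)$.

Finally, the noisy bounds in \cite{SX} involve the spectral norm of $A$, and require $\eta$ to be enlarged according to the unknown tail of $x$. Theorem \ref{thm:noise} needs only $\eta\ge\epsilon$, and measures the tail in $\ell_q$ instead of $\ell_2$.

\section{Proofs}\label{sec:proofs}
After proving the lemmas, we study a general error vector. The noiseless and noisy results are then deduced from this general case.

\subsection{The lemmas}
The first proof combines a perturbation in the style of Motzkin and Straus \cite{MS} with conditional Poisson sampling \cite{Haj,CDL}.

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Let $Q$ be nonnegative on $r$-sparse vectors, so that $Q_{ii}\ge0$. If $r=1$ then $f=0$, and if $r\ge p$ then $Q$ is positive semidefinite. So assume $2\le r<p$. By continuity we may assume $Q_{ii}>0$. Rescaling $(f_i,v_i)$ to $(\sqrt{Q_{ii}}f_i,Q_{ii}v_i)$ preserves $N(f_i,v_i)$. Hence we may assume $Q=I-B$, where $B$ has zero diagonal and $w^\top Bw\le\|w\|_2^2$ for $r$-sparse $w$.

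Let $\mathcal P=\{\pi\in[0,1]^p:\sum_i\pi_i=r-1\}$. Let $\lambda$ be the maximum over $\pi\in\mathcal P$ of the largest eigenvalue of $(\sqrt{\pi_i\pi_l}B_{il})_{i,l}$. Then
\[
H(\pi,g):=\lambda\sum_i\pi_ig_i^2-\sum_{i,l}B_{il}\pi_i\pi_lg_ig_l\ge0\qquad(\pi\in\mathcal P,\ g\in\RR^p).
\]
It suffices to show $\lambda\le1$. For then we choose $\pi\in\mathcal P$ with $\pi_i\ge N(f_i,v_i)$, put $g_i=f_i/\pi_i$ (with $0/0=0$), and obtain $f^\top Bf\le\sum_i\pi_ig_i^2\le\sum_i(f_i^2+v_i)$, as required.

Suppose $\lambda>1$, and fix $(\pi,g)$ with $H(\pi,g)=0$ and $\sum_i\pi_ig_i^2=1$. Let $S=\{i:\pi_i=1\}$ and $F=\{i:0<\pi_i<1\}$. If $F$ were empty, $w=g_S$ would violate $w^\top Bw\le\|w\|_2^2$. So $\ell=\sum_{i\in F}\pi_i=r-1-|S|$ is an integer with $1\le\ell<|F|$. For distinct $i,l\in F$, replace $(\pi_i,\pi_l)$ by $(\pi_i+s,\pi_l-s)$. Then $H$ becomes a quadratic in $s$ that is nonnegative near $0$ and vanishes at $0$. Its leading coefficient is $2B_{il}g_ig_l$, so
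\begin{equation}\label{eq:sign}
B_{il}g_ig_l\ge0\qquad(i,l\in F).
\end{equation}

For positive weights $(o_i)_{i\in F}$, let $\PP_s$ be the law on $s$-element sets $Z\subseteq F$ with probabilities proportional to $\prod_{i\in Z}o_i$. We choose the weights so that $\PP_\ell(i\in Z)=\pi_i$. To see that this is possible, note that $\pi_F$ lies in the relative interior of the convex hull of the indicators $1_Z$ with $|Z|=\ell$. Hence $\sum_Z\exp\langle\xi,1_Z-\pi_F\rangle$ attains its minimum in $\xi$, and $o_i=e^{\xi_i}$ works at a minimizer.

Fix distinct $i,l\in F$, and let $e_s$ be the elementary symmetric polynomials in the remaining weights, with $e_{-1}=0$. Newton's inequality $e_{\ell-1}^2\ge e_\ell e_{\ell-2}$ gives
\[
\PP_\ell(i\in Z\mid l\notin Z)=\frac{o_ie_{\ell-1}}{e_\ell+o_ie_{\ell-1}}\ \ge\ \frac{o_ie_{\ell-2}}{e_{\ell-1}+o_ie_{\ell-2}}=\PP_\ell(i\in Z\mid l\in Z).
\]
The number $\pi_i$ is an average of the two sides, and the left side also equals $\PP_{\ell+1}(i\in Z\mid l\in Z)$. Writing $P_i=\PP_{\ell+1}(i\in Z)$ and $P_{il}=\PP_{\ell+1}(i,l\in Z)$, we conclude that $P_{il}\ge\pi_iP_l$. Summing over $l\ne i$ gives $\ell P_i\ge\pi_i(\ell+1-P_i)\ge\ell\pi_i$. Thus $a_i=\pi_i/P_i$ lies in $(0,1]$, and
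\begin{equation}\label{eq:pair}
\frac{P_{il}}{P_iP_l}\ge\max\{a_i,a_l\}\ge1-\sqrt{(1-a_i)(1-a_l)}.
\end{equation}

Draw $Z$ from $\PP_{\ell+1}$. Let $w_i=g_i$ on $S$, $w_i=a_ig_i$ on $Z$, and $w_i=0$ elsewhere. Then $w$ is $r$-sparse and $\EE\|w\|_2^2>0$. Let $g_i'=\sqrt{1-a_i}\,g_i$ on $F$ and $g_i'=0$ elsewhere. By \eqref{eq:sign} and \eqref{eq:pair},
\[
\EE\|w\|_2^2=\sum_i\pi_i(g_i^2-g_i'^2),\qquad \EE\,w^\top Bw\ge\sum_{i,l}B_{il}\pi_i\pi_l(g_ig_l-g_i'g_l').
\]
Therefore $0<(\lambda-1)\EE\|w\|_2^2\le\EE[\lambda\|w\|_2^2-w^\top Bw]\le H(\pi,g)-H(\pi,g')\le0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Phi}]
Let $u>0$, and abbreviate $N=N(f,v)$ and $N'=N(f-\theta u,v)$.

(a) The pair $(f,v)=(\theta u,\theta(1-\theta)u^2)$ has $j=0$, $N=\theta$ and $N'=0$. The pair $(u,0)$ has $j=-(1-\theta)u^2$ and $N=N'=1$.

(b) We first find a pair with $N'\le\rho N$ and $j+N\le\theta u^q$. For $u>1$ the first pair in (a) works. For $u\le1/\mu$, the pair $f=\mu u$, $v=f(1-f)$ has $N=f$, $f-\theta u=-\rho f$, and
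\begin{equation}\label{eq:amgm}
j\bigl(u,\mu u,\mu u(1-\mu u)\bigr)+\mu u=\theta\bigl[(2-q)u-(1-q)u^2\bigr]\le\theta u^q,
\end{equation}
by the weighted arithmetic-geometric mean inequality. If $u\le1$, then $f\le1-q/2=1/(1+\rho)$, and so
\[
N'=\frac{\rho^2f}{1-(1-\rho^2)f}\le\rho f.
\]
Now take such a pair $(f,v)$ for $u/\sqrt\beta$, and insert $(\sqrt\beta f,\beta v)$ in \eqref{eq:Phi}. This multiplies $j$ by $\beta$ and preserves $N$ and $N'$. Hence $\Phi_\omega(u)\le\beta(j+N)\le\beta\theta(u/\sqrt\beta)^q$.

(c) The pair $(0,0)$ gives $\Phi_\omega(u)\le\omega+\theta u^2$. Part (a) gives $\Phi_\omega(u)\le\omega+\beta-(1-\theta)u^2$, because $\omega+\beta\ge1$. These are the two branches of the stated bound, which for $\omega=0$ is $\varphi$. Conversely, $f^2+v-2fu\ge-Nu^2$ for every pair. Thus $j+N\ge\theta u^2+N(1-u^2)\ge\varphi(u)$.
\end{proof}

\subsection{The general case}
For $h\in\RR^p\setminus\{0\}$ let
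\[
\Lambda(h)=\sup_{\tau>0,\ 0\le\omega\le1}\sum_i\Phi_\omega(\tau h_i).
\]
By Lemma \ref{lem:Phi}, $0<\Lambda(h)\le\theta p$.

\begin{proposition}\label{prop:null}
Let $h\ne0$.
\begin{enumerate}
\item[(i)] If $r>\Lambda(h)+1$ and $\delta_r\le\delta$, then
\begin{equation}\label{eq:lower}
(\delta-\delta_r)\|h\|_2<2\min\bigl\{\|Ah\|_2,\ \sqrt r\,\|A^\top Ah\|_\infty\bigr\}.
\end{equation}
In particular, $Ah\ne0$.
\item[(ii)] If $r<\Lambda(h)$, there is $A\in\RR^{(p-1)\times p}$ with $\delta_r\le\delta$ and $Ah=0$.
\end{enumerate}
\end{proposition}

Step 1 below develops the idea of comparing averaged RIC inequalities from \cite{CZ,ZL2}. Matrices with a one-dimensional kernel, as in Step 3, were used in \cite{DG,CZ}. There the Gram matrix is a multiple of a projection, whereas here it is a diagonal matrix plus a correction of rank at most two.

\begin{proof}
\emph{Step 1: certificates.} Call $(f,V)$ a \emph{certificate} for $h$ if, with $f'=f-\theta h$, both $(f,V)$ and $(f',V)$ are $r$-admissible and
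\[
J:=\sum_ij(h_i,f_i,V_{ii})<0.
\]
We show that a certificate implies \eqref{eq:lower} whenever $\delta_r\le\delta$. Put $X=\|f\|_2^2+\tr V$ and $Y=\|f'\|_2^2+\tr V$. Expansion gives $Y-(1-\theta)X=\theta J<0$. Hence
\begin{equation}\label{eq:XY}
(1+\delta)Y<(1-\delta)X,\qquad\text{and also}\qquad\theta\|h\|_2\le\sqrt X+\sqrt Y.
\end{equation}
Let $M=A^\top A$ and $W=\tr(MV)\ge0$. Admissibility, applied to $M-(1-\delta_r)I$ and $(1+\delta_r)I-M$, gives
\begin{equation}\label{eq:two}
\|Af\|_2^2+W\ge(1-\delta_r)X,\qquad\|Af'\|_2^2+W\le(1+\delta_r)Y.
\end{equation}
Apply the triangle inequality to $(Af,\sqrt W)$ and $(Af',\sqrt W)$. We get
\[
\frac{\theta\|Ah\|_2}{\sqrt X+\sqrt Y}\ge\frac{\sqrt{(1-\delta_r)X}-\sqrt{(1+\delta_r)Y}}{\sqrt X+\sqrt Y}>\frac{\sqrt{(1-\delta_r)(1+\delta)}-\sqrt{(1+\delta_r)(1-\delta)}}{\sqrt{1+\delta}+\sqrt{1-\delta}}\ge\frac{\delta-\delta_r}2.
\]
The strict inequality holds because the second fraction strictly decreases in $Y/X$. For the last inequality, the two radicands in the numerator differ by $2(\delta-\delta_r)$, their square roots sum to at most $2$, and the denominator is at most $2$. With \eqref{eq:XY}, this proves the first bound in \eqref{eq:lower}.

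Next, admissibility applied to $rI-\sigma\sigma^\top$ with $\sigma=\sign(f)$ gives $\|f\|_1\le\sqrt{rX}$. Likewise $\|f'\|_1\le\sqrt{rY}$. By \eqref{eq:two} and \eqref{eq:XY},
\begin{align*}
\theta\sqrt r(\sqrt X+\sqrt Y)\|Mh\|_\infty&\ge\theta\langle f+f',Mh\rangle=\|Af\|_2^2-\|Af'\|_2^2\\
&>(\delta-\delta_r)(X+Y)\ge\tfrac12(\delta-\delta_r)(\sqrt X+\sqrt Y)\,\theta\|h\|_2.
\end{align*}
This proves the second bound.

\emph{Step 2: a convex program.} For $f\in\RR^p$ and $\pi,\pi'\in(0,1]^p$, let
\[
v_i=\max\bigl\{f_i^2(1/\pi_i-1),\ (f_i-\theta h_i)^2(1/\pi_i'-1)\bigr\}.
\]
This is the least $v_i\ge0$ with $N(f_i,v_i)\le\pi_i$ and $N(f_i-\theta h_i,v_i)\le\pi_i'$. Put $\mathcal J(f,\pi,\pi')=\sum_ij(h_i,f_i,v_i)$. Writing $f=\theta(g+h)/2$, we have
\begin{equation}\label{eq:J}
\mathcal J=\frac\theta4\max_{d\in[1-\theta,1]^p}\sum_i\Bigl[(d_i-1+\theta)\frac{(g_i+h_i)^2}{\pi_i}+(1-d_i)\frac{(g_i-h_i)^2}{\pi_i'}-4d_ig_ih_i\Bigr],
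\end{equation}
since the endpoints $d_i=1$ and $d_i=1-\theta$ give the two branches of $v_i$. So $\mathcal J$ is convex. It is also bounded below by $-(1-\theta)\|h\|_2^2$.

For $s>0$, let $E(s)$ be the infimum of $\mathcal J$ subject to $\sum_i\pi_i\le s$ and $\sum_i\pi_i'\le s$. These constraints are strictly feasible. Lagrange duality \cite[Section 28]{Roc} therefore gives, with the maximum attained,
\[
E(s)=\max_{\lambda,\lambda'\ge0}\ \inf_{f,\pi,\pi'}\Bigl\{\mathcal J+\lambda\Bigl(\sum_i\pi_i-s\Bigr)+\lambda'\Bigl(\sum_i\pi_i'-s\Bigr)\Bigr\}.
\]
For $\lambda=\lambda'=0$ the infimum is $-(1-\theta)\|h\|_2^2<0$. Any other pair can be written as $(\lambda,\lambda')=\tau^{-2}(1-\omega,\omega)$. By \eqref{eq:Phi} and homogeneity, the infimum is then $\tau^{-2}\bigl(\sum_i\Phi_\omega(\tau h_i)-s\bigr)$. Hence
\begin{equation}\label{eq:dual}
E(s)<0\ \text{ if }s>\Lambda(h),\qquad E(s)>0\ \text{ if }s<\Lambda(h).
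\end{equation}
If $r>\Lambda(h)+1$, then $E(r-1)<0$. A feasible point with $\mathcal J<0$ gives a certificate $(f,\diag v)$ by Lemma \ref{lem:sample}. Step 1 now proves (i).

\emph{Step 3: construction of the matrix.} Let $r<\Lambda(h)$, so that $E(r)>0$ by \eqref{eq:dual}. The sum in \eqref{eq:J} is convex and continuous in $(g,\pi,\pi')$, and affine in $d$, which ranges over a compact box. By the minimax theorem \cite{Sion}, there is a single $d$ for which this sum is nonnegative on the whole feasible set. Put
\[
D=\diag d,\qquad L=D-(1-\theta)I,\qquad U=I-D,
\]
and let $\Gamma(w)=\inf\{\sum_iw_i^2/\pi_i:\pi\in(0,1]^p,\ \sum_i\pi_i\le r\}$. Then
\[
\Gamma\bigl(L^{1/2}(g+h)\bigr)+\Gamma\bigl(U^{1/2}(g-h)\bigr)-4\langle Dh,g\rangle\ge0\qquad(g\in\RR^p).
\]
The function $\Gamma$, which is the squared $r$-support norm of \cite{AFS}, is finite and convex. Maximizing first over $w$ and then over $\pi$ shows that
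\[
\sup_w\{4\langle a,w\rangle-\Gamma(w)\}=4\|a_{\max(r)}\|_2^2.
\]
By Fenchel duality \cite[Section 31]{Roc}, the infimum over $g$ above equals the attained maximum of
\[
4\bigl(\langle L^{1/2}a-U^{1/2}b,h\rangle-\|a_{\max(r)}\|_2^2-\|b_{\max(r)}\|_2^2\bigr)\quad\text{subject to}\quad L^{1/2}a+U^{1/2}b=Dh.
\]
Fix a maximizer $(a,b)$; its value is nonnegative. We have $a\ne0$, since otherwise the value would be at most $-4h^\top Dh<0$. Define
\[
\nu_1=\|a_{\max(r)}\|_2,\quad\nu_2=\|b_{\max(r)}\|_2,\quad\alpha_1=L^{1/2}a/\nu_1,\quad\alpha_2=U^{1/2}b/\nu_2,
\]
with $\alpha_2=0$ if $b=0$, and let $z_l=\langle\alpha_l,h\rangle$ for $l=1,2$. Then
\begin{equation}\label{eq:nu}
\nu_1\alpha_1+\nu_2\alpha_2=Dh,\qquad\nu_1z_1-\nu_2z_2\ge\nu_1^2+\nu_2^2.
\end{equation}
Put $\zeta=(\nu_1,\nu_2+z_2)$. The inequality in \eqref{eq:nu} says that $\langle\zeta,z\rangle\ge\|\zeta\|_2^2>0$. Define
\[
K=\frac{(\zeta_1\alpha_1+\zeta_2\alpha_2)(\zeta_1\alpha_1+\zeta_2\alpha_2)^\top}{\langle\zeta,z\rangle}-\alpha_2\alpha_2^\top.
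\]
Then $Kh=\zeta_1\alpha_1+(\zeta_2-z_2)\alpha_2=Dh$. For $r$-sparse $u$, the Cauchy--Schwarz inequality gives
\[
-u^\top Uu\le-\langle\alpha_2,u\rangle^2\le u^\top Ku\le\langle\alpha_1,u\rangle^2\le u^\top Lu.
\]
Consequently $(1-\theta)\|u\|_2^2\le u^\top(D-K)u\le\|u\|_2^2$ for such $u$.

By its form, $D^{-1/2}KD^{-1/2}$ has at most one positive eigenvalue, and $D^{1/2}h$ is an eigenvector with eigenvalue $1$. So $D-K$ is positive semidefinite, and its kernel is spanned by $h$. Choose $A\in\RR^{(p-1)\times p}$ with $A^\top A=(1+\delta)(D-K)$. Since $(1+\delta)(1-\theta)=1-\delta$, this matrix proves (ii).
\end{proof}

\subsection{The noiseless case}
In this subsection $T=\supp x$, $k=|T|$ and $R=R_q(x,\delta)$. The definition of $\Psi_\omega$ gives, for all $h$, $\tau$ and $\omega$,
\begin{equation}\label{eq:key}
\sum_i\Phi_\omega(\tau h_i)\le R_q(x,\delta)+C_\omega\tau^q\bigl(\|x+h\|_q^q-\|x\|_q^q\bigr).
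\end{equation}
Moreover, $R$ is the supremum over $\tau$, $\omega$ and $(u_i)_{i\in T}$ of
\begin{equation}\label{eq:gain}
\sum_{i\in T}\Phi_\omega(u_i)+C_\omega G,\qquad\text{where }G=\sum_{i\in T}\bigl(|\tau x_i|^q-|\tau x_i+u_i|^q\bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) If $h\ne0$ and $\|x+h\|_q\le\|x\|_q$, then $\Lambda(h)\le R<r-1$ by \eqref{eq:key}. Proposition \ref{prop:null}(i) gives $Ah\ne0$, so $x+h$ is not feasible.

(ii) By Proposition \ref{prop:null}(ii), it suffices to find $h$ with $\|x+h\|_q<\|x\|_q$ and $\Lambda(h)>r$. If $r<\theta k$, take $h=-\varepsilon\sign(x)$ with $\varepsilon>0$ small; then $\Lambda(h)\ge k\varphi(1)=\theta k$.

Let $r\ge\theta k$. Since $R\ge r+1$, we can choose $\tau,\omega,(u_i)$ for which \eqref{eq:gain} exceeds $r+\theta$. Its first sum is at most $\theta k\le r$, so $C_\omega>0$ and $G>0$. By the definition of $C_\omega$, there is $b>0$ with $\Phi_\omega(b)>0$ and
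\[
\sum_{i\in T}\Phi_\omega(u_i)+\frac G{b^q}\Phi_\omega(b)>r+\theta.
\]
Let $\ell=\lceil G/b^q\rceil-1$ and $p\ge k+\ell$. Let $\tau h$ equal $u$ on $T$, equal $b$ on $\ell$ other coordinates, and vanish elsewhere. Since $\ell b^q<G$, we have $\|x+h\|_q<\|x\|_q$. Since $\ell\ge G/b^q-1$ and $\Phi_\omega(b)\le\theta$, we have $\sum_i\Phi_\omega(\tau h_i)>r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eval}]
(a) On $u\ge0$, the function $\theta u^q-(1-\theta)u^2$ increases until $u^{2-q}=q\delta/(1-\delta)$ and then decreases. Hence
\begin{equation}\label{eq:max}
c_q(\delta)=\max_{u\ge0}\{\theta u^q-(1-\theta)u^2\},\qquad t_q(\delta)=\max_{u\ge1}\{1+\theta u^q-(1-\theta)u^2\}.
\end{equation}
Lemma \ref{lem:Phi}(a), $C_\omega\le\theta$ and $|a|^q-|a+u|^q\le|u|^q$ now give $\Psi_\omega(a)\le t_q(\delta)$. For equal magnitudes, equality is reached in \eqref{eq:gain} with $\omega=0$, $u_i=-\tau x_i$, and $\tau|x_i|$ equal to the second maximizer in \eqref{eq:max}.

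(b) For $|a|\ge1$, the choice $u=-\sign(a)$ gives $\Psi_0(a)\ge\theta$. Taking $\tau$ large, we get $R\ge R^0\ge\theta k$.

For the upper bound we use $|a|^q-|a+u|^q\le\min\{|a|^q,|a|^{q-1}|u|\}$ for $a\neq0$. If $|a|\le1$, it gives $\Psi_\omega(a)\le\theta+\theta|a|^q$. If $|a|>1$, put $e=|a|^{q-1}<1$ and $w=\max\{|u|-1,0\}$. Lemma \ref{lem:Phi}(a) gives $\Phi_\omega(u)\le\theta-(1-\theta)w^2$, so
\[
\Psi_\omega(a)\le\sup_{w\ge0}\{\theta-(1-\theta)w^2+\theta e(1+w)\}=\theta+\theta e+\frac{\theta^2e^2}{4(1-\theta)}\le\theta+\frac{\theta e}{1-\theta}.
\]
In both cases $\Psi_\omega(a)\le\theta+\frac{2\delta}{1-\delta}\min\{|a|^q,|a|^{q-1}\}$. Each interval $(2^l,2^{l+1}]$, $l\in\mathbb Z$, contains at most $m(x)$ of the numbers $\tau|x_i|$. Summing the two geometric series proves (b).

(c) The number $R^0$ is the part $\omega=0$ of \eqref{eq:R}, so $R^0\le R$. If $G\le0$, then \eqref{eq:gain} is at most $\theta k\le R^0$. If $G>0$, Lemma \ref{lem:Phi}(b),(c) bounds it by
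\[
\omega k+\beta\Bigl[\sum_{i\in T}\varphi(u_i/\sqrt\beta)+\theta\beta^{-q/2}G\Bigr]\le\omega k+\beta R^0=(1-\beta)\frac k{1-\rho}+\beta R^0.
\]
Here we used the scale $\tau/\sqrt\beta$ in the definition of $R^0$. Since $1/(1-\rho)=(2-q)/(2-2q)$, the claim follows.
\end{proof}

The next proof uses the pivotal sampling method of Deville and Till\'e \cite{DT}. Its parameters $\mu$ and $\rho$, which also appeared in Lemma \ref{lem:Phi}, correspond to those in the identity of Zhang and Li \cite{ZL2}.

\begin{proof}[Proof of Theorem \ref{thm:closed}]
Let $h\ne0$ and $\|x+h\|_q\le\|x\|_q$. With $\kappa=\kappa(x)$, we have
\begin{equation}\label{eq:cone}
\|h_{\overline T}\|_q^q\le\kappa^{1-q/2}\|h_T\|_2^q.
\end{equation}
By Step 1 above, it suffices to find a certificate for a positive multiple of $h$. If $h$ is $r$-sparse, $(h,0)$ is one. Otherwise $h_{\overline T}$ has more than $r-k>0$ nonzero entries. Put $\pi_i=1$ on $T$ and $\pi_i=\min\{1,\mu|h_i|\}$ on $\overline T$. By continuity we can rescale $h$, preserving \eqref{eq:cone}, so that $\sum_i\pi_i=r$.

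We round $\pi$ at random. While two coordinates are fractional, move them in opposite directions by equal amounts until one reaches $0$ or $1$. Choose between the two directions so that the step has mean zero. This is a finite martingale with $2$-sparse increments. It ends at a vector $\xi\in\{0,1\}^p$ with $r$ ones and mean $\pi$. Define
\[
(w_i,w_i')=\begin{cases}\bigl(h_i,\ (1-\theta)h_i\bigr),&\pi_i=1,\\ \bigl(\xi_i\sign(h_i),\ -\rho\,\xi_i\sign(h_i)\bigr),&\pi_i<1.\end{cases}
\]
Both vectors are $r$-sparse. Let $f$ and $V$ be the mean and covariance of $w$, so that $(f,V)$ is $r$-admissible. Since $\mu-\theta=-\rho\mu$, the vector $w'$ has mean $f-\theta h$ and covariance $\rho^2V$. By orthogonality of martingale increments, $V$ is a sum of matrices $uu^\top$ with $u$ $2$-sparse. As $r\ge2$, adding $(1-\rho^2)V$ shows that $(f-\theta h,V)$ is also $r$-admissible.

We have $V_{ii}=\pi_i(1-\pi_i)$. If $\pi_i=1$, then $j(h_i,f_i,V_{ii})+\pi_i=1-(1-\theta)h_i^2$. For such $i$ in $\overline T$ this is at most $\theta|h_i|^q$, since $|h_i|\ge1/\mu>1$. If $\pi_i<1$, the bound $\theta|h_i|^q$ follows from \eqref{eq:amgm}. Summing, and using \eqref{eq:cone} and \eqref{eq:max} with $u=\|h_T\|_2/\sqrt\kappa$, we get
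\[
J+r\le k-(1-\theta)\|h_T\|_2^2+\theta\kappa^{1-q/2}\|h_T\|_2^q\le k+c_q(\delta)\kappa<r.
\]
So $J<0$, and $(f,V)$ is a certificate.
\end{proof}

\subsection{The noisy cases}
\begin{proof}[Proof of Theorem \ref{thm:noise}]
Let $x_0=x_{\max(k)}$, $T=\supp x_0$, $R=R_q(x_0,\delta)$, $\sigma=\|x-x_0\|_q$ and $h=\hat x-x$. We may assume $h\ne0$. Since $x$ is feasible,
\begin{equation}\label{eq:approx}
\|x_0+h\|_q^q\le\|\hat x\|_q^q+\sigma^q\le\|x_0\|_q^q+2\sigma^q.
\end{equation}
In case (a) we have $\|Ah\|_2\le\epsilon+\eta$, and in case (b) we have $\|A^\top Ah\|_\infty\le\epsilon+\eta$. If $\Lambda(h)<r-1$, then \eqref{eq:lower} bounds $\|h\|_2$ by the first term of the maximum.

Otherwise $\Lambda(h)\ge R+\gamma$, so some $\tau,\omega$ satisfy $\sum_i\Phi_\omega(\tau h_i)\ge R+\theta\gamma>0$. By \eqref{eq:key} for $x_0$ and by \eqref{eq:approx}, this sum is at most $R+2\theta(\tau\sigma)^q$. Hence
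\begin{equation}\label{eq:tau}
1/\tau\le(2/\gamma)^{1/q}\sigma.
\end{equation}
Lemma \ref{lem:Phi}(b) for $|u|\le1$ and Lemma \ref{lem:Phi}(a) for $|u|\ge1$ give $\Phi_\omega(u)\le|u|^q-(1-\theta)u^2$. Also, \eqref{eq:approx} implies $\|h_{\overline T}\|_q^q\le\|h_T\|_q^q+2\sigma^q$. Positivity of the sum and H\"older's inequality therefore yield
\[
(1-\theta)\tau^{2-q}\|h\|_2^2\le\|h\|_q^q\le2k^{1-q/2}\|h\|_2^q+2\sigma^q.
\]
If $k^{1-q/2}\|h\|_2^q\le\sigma^q$, then $\|h\|_2\le\sigma/k^{1/q-1/2}$. If not, then
\[
\|h\|_2\le\Bigl(\frac4{1-\theta}\Bigr)^{\frac1{2-q}}\frac{\sqrt k}\tau,
\]
and \eqref{eq:tau} gives $\|h\|_2\le C_*\sigma/k^{1/q-1/2}$.
\end{proof}

\section{Conclusion}\label{sec:concl}
For every signal, every $0<q<1$ and every level $\delta$, the critical order $R_q(x,\delta)$ decides whether $\delta_r\le\delta$ guarantees recovery by $\ell_q$ minimization, except for at most two orders $r$. Above the critical order plus one, recovery is also stable when $\delta_r<\delta$. Signals with spread magnitudes need asymptotically no more than they would if their support were known. The results concern global minimizers and do not provide an efficient algorithm. Deciding the two remaining orders is left open.

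\end{document}
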